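\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{auxlemma}{Auxiliary Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eu}{\mathrm{e}}

\title{The number of independence structures of log-linear models,\\
at three resolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The features of a log-linear model encode context-specific independencies.
Strappa and Bromberg compare two feature sets by counting the fully
contextualized independence assertions on which they disagree. We ask how
many structures this metric can tell apart at a given resolution. For $n$
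binary variables, consider a largest family of structures with pairwise
distances above $\rho 2^n$. We prove that its logarithm, per cell of the
contingency table, is asymptotically $2\log n$ when $\rho\ll1$, $\log n$ when
$\log^2n\ll\rho\ll n$, and one bit when $3n\log n\le\rho\ll n^2$. In
particular, there are $n^{(2+o(1))2^n}$ distinct structures. For arbitrary
positive distributions the staircase is replaced by the smooth law
$\log(n^2/\max\{\rho,1\})$. It follows that almost all structures are almost
saturated, and that some positive distributions disagree with every feature
set on a constant fraction of the assertions.
\end{abstract}

\section{Introduction and Motivation}

This paper determines the size of the space of independence structures of
binary \emph{log-linear models}. Such a model is specified by a set of
features, each an assignment to some of the variables, and by one weight per
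feature. The features alone encode \emph{context-specific independencies}
\cite{boutilier}, which hold for only some values of the conditioning
variables. Related representations include context-specific interaction
models \cite{hojsgaard}, stratified graphical models \cite{nyman} and
canonical models \cite{edera}.

Strappa and Bromberg \cite{sb} turned these structures into a metric space.
For every pair of variables and every assignment to all the others, they read
from each of two feature sets whether the pair is independent, and they count
the disagreements. Among the uses they suggest are checking that a random
sample of synthetic structures is unbiased, and keeping a population of
candidate structures diverse. Both raise a question about the space itself:
\emph{how many structures can be pairwise far apart?} The logarithm of this
number is known as the metric entropy. It also bounds from below the number
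of yes/no tests that a learner needs in order to recover a structure to a
prescribed accuracy. We know of no earlier treatment of this question, or of
its simplest case, the number of distinct structures.

The closest counting results concern other objects. Studen\'y
\cite[Section 3.6]{studeny} showed that there are doubly exponentially many
ordinary conditional independence structures. Boege and Kahle \cite{bk} did
the same for gaussoids which, like our structures, are sets of
two-dimensional faces of a cube. Alon, Balogh and Potapov
\cite[Proposition 1.6]{abp} proved that the $n$-cube has at most
$(n+1)^{N/2}$ partitions into subcubes, where $N=2^n$. Such partitions also
describe the levels of a CStree \cite{ds}. Their bound implies that mutually
exclusive features, such as the leaves of a decision tree, produce at most
$n^{(1/2+o(1))N}$ structures. We will see that overlapping features produce
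the fourth power of this number.

For the metric entropy, the best applicable bound known to us is Haussler's
packing theorem \cite{haussler}. For separation $\rho N$, with
$1\le\rho=o(n^2)$, it gives $(1+o(1))\log(n^2/\rho)$ bits per cell of the
contingency table. We show that this is the correct value for arbitrary
positive distributions, but that feature sets behave quite differently. Their
entropy is constant, to first order, over polynomially long ranges of $\rho$,
and it drops inside two polylogarithmic windows. Table~\ref{tab:results}
displays the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Separation $\rho N$ & Feature sets & Positive distributions\\\hline
$\rho=0$ & $2\log n$ & $2\log n$\\
$\rho=n^\alpha$, $0<\alpha<1$ & $\log n$ & $(2-\alpha)\log n$\\
$\rho=n^\alpha$, $1<\alpha<2$ & $1$ & $(2-\alpha)\log n$\\\hline
\end{tabular}
\caption{Metric entropy in bits per cell, up to a factor $1+o(1)$.}
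\label{tab:results}
\end{table}

The proofs borrow several standard devices. We record a small, greedily
chosen part of an object in order to confine the rest, as Kleitman and
Winston do \cite{kw}. We remove sparse cuts repeatedly, as in expander
decompositions \cite{gr}, and we use the halving idea of learning theory
\cite{littlestone} and the sampling argument of Karger, Klein and Tarjan
\cite{kkt}. In our constructions, the unwanted parts of many subcubes share
one small set of cells. A similar idea appears in the approximation of
Boolean functions by DNF formulas \cite{bt}.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main}
states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} give
the upper and lower bounds, which Section~\ref{sec:summary} assembles.
Section~\ref{sec:comparison} makes the comparison with positive
distributions, and Section~\ref{sec:conclusions} lists what remains open. The
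lemmas are proved in Appendices~\ref{app:upper} and~\ref{app:lower}, and two
auxiliary lemmas in Appendix~\ref{app:aux}.

\section{Background knowledge and Notation}\label{sec:notation}

We first restate the objects of \cite{sb} in terms of the hypercube, and then
define the quantity to be estimated. Logarithms are in base $2$, and $n$ is
always assumed to be sufficiently large.

\subsection{Configurations and squares}

The configurations of the binary variables $X_1,\dots,X_n$ are the $N=2^n$
vertices of the cube $\X=\{0,1\}^n$. We write $x^i$, $x^{ij}$ and $x^S$ for
the result of flipping in $x$ the coordinate $i$, the coordinates $i$ and
$j$, or the coordinates in $S$. An \emph{edge} is a pair $\{x,x^i\}$. A
\emph{square} is a set $\{x,x^i,x^j,x^{ij}\}$ with \emph{directions}
$i\ne j$.

A square is specified by an unordered pair $\{i,j\}$ and an assignment $x_Z$
to all other variables. It is therefore the same thing as a fully
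contextualized assertion $I(X_i,X_j\mid x_Z)$ of \cite{sb}. The set $\T$ of
squares has $\binom n2N/4\le n^2N/8$ elements. There are $nN/2$ edges, each
lies in $n-1$ squares, and two distinct edges lie in at most one common
square.

Let $h:\X\to\mathbb R$. For an edge $e=\{x,x^i\}$ with $x_i=0$, and for a
square $s=\{x,x^i,x^j,x^{ij}\}$ with $x_i=x_j=0$, put
\[
\partial_eh=h(x^i)-h(x),\qquad
\Delta_sh=h(x)-h(x^i)-h(x^j)+h(x^{ij}).
\]
If $e,e'$ are opposite edges of $s$, then
$\Delta_s=\pm(\partial_{e'}-\partial_e)$.

\subsection{Structures and their distance}

A \emph{feature} $f$ is an assignment to some of the variables. There are
$3^n$ features. We identify $f$ with the subcube of configurations that agree
with it, and with the indicator function of that subcube.

According to \cite[Section 2.3]{sb}, a feature set makes $X_i$ and $X_j$
dependent given $x_Z$ when one of its features is compatible with $x_Z$ and
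assigns both $X_i$ and $X_j$. We then say that this feature \emph{covers} the
corresponding square $s$. This happens exactly when $f$ meets $s$ in a single
vertex, and exactly when $\Delta_sf\ne0$.

\begin{definition}[Structure and distance]
The \emph{structure} of a feature set $F$ is
\[
\I(F)=\{s\in\T\mid \Delta_sf=0\text{ for all }f\in F\}.
\]
The distance between two sets of squares is the size of their symmetric
difference.
\end{definition}

Thus $\I(F)$ is the complement of the dependency model $\mathcal D(F)$ of
\cite{sb}, and the distance between $\I(F)$ and $\I(G)$ is their metric
$d(F,G)=FP+FN$.

\begin{example}
Let $n=3$. The feature $f=\langle X_1=0,X_2=0\rangle$ covers the two squares
with directions $1,2$. The complete assignment
$g=\langle X_1=0,X_2=0,X_3=0\rangle$ covers the three squares through $000$.
One square is covered by both, so $d(\{f\},\{g\})=3$.
\end{example}

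For a positive distribution $p$, the independence corresponding to $s$ holds
if and only if the log odds ratio $\Delta_s\log p$ vanishes. We write $\I(p)$
for the set of such squares. If $p$ is log-linear with features $F$ and
generic weights, then $\I(p)=\I(F)$.

\subsection{Packing numbers}

\begin{definition}[Packing numbers]
For $\rho\ge0$, let $P_n(\rho)$ be the largest number of structures $\I(F)$
with pairwise distances greater than $\rho N$. Define $P^*_n(\rho)$ in the
same way for the sets $\I(p)$.
\end{definition}

Both functions are nonincreasing, $P_n\le P_n^*$, and $P_n(0)$ is the number
of distinct structures. If every structure is within $\rho N/2$ of one of $M$
sets of squares, then $P_n(\rho)\le M$. Conversely, suppose that in a list of
$M$ structures each is within $\rho N$ of at most $M'$ entries, itself
included. Then greedy selection gives $P_n(\rho)\ge M/M'$. The same
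principles apply to $P_n^*$.

We use three standard estimates.
\begin{enumerate}
\item[(E1)] An $m$-set has at most $(\eu m/k)^k$ subsets of size at most $k$,
for $1\le k\le m$.
\item[(E2)] Among words of a fixed length at most $N$, with at most $q$
choices per position, a Hamming ball of radius $\delta N$ has at most
$2^Nq^{\delta N}$ elements.
\item[(E3)] A set $S$ of vertices in a disjoint union of cubes spans at most
$\frac12|S|\log|S|$ edges \cite{hart}. Hence, in a subgraph of minimum degree
at least $D$, at least $|S|(D-\log|S|)$ edges leave $S$, and every component
has at least $2^D$ vertices.
\end{enumerate}

\section{The size of the space of structures}\label{sec:main}

Our main result places no restriction on the number or the length of the
features.

\begin{theorem}\label{T:main}
Let $\rho=\rho(n)\ge0$.
\begin{enumerate}
\item[(a)] If $\rho=o(1)$, then $\log P_n(\rho)=(2+o(1))N\log n$. In
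particular, there are $n^{(2+o(1))2^n}$ structures.
\item[(b)] If $\rho/\log^2n\to\infty$ and $\rho=o(n)$, then
$\log P_n(\rho)=(1+o(1))N\log n$.
\item[(c)] If $\rho\ge3n\log n$ and $\rho=o(n^2)$, then
$\log P_n(\rho)=(1+o(1))N$.
\end{enumerate}
\end{theorem}

One of the six bounds is the usual count of the flats of a hyperplane
arrangement. The set $\I(p)$ contains every square whose functional
$\Delta_s$ is spanned by the functionals of its members. It is therefore
determined by a basis of at most $N$ squares, and (E1) gives
\begin{equation}\label{eq:flats}
P_n(0)\le P_n^*(0)\le(\eu n^2/8)^N.
\end{equation}

The three values have a common explanation. In the constructions of
Section~\ref{sec:lower}, almost every configuration chooses two, one or none
of its $n$ neighbors with which to share features. In the last case it only
chooses whether to be a feature itself. These choices carry about $2\log n$,
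$\log n$ and $1$ bits, and they are visible on $\Omega(1)$, $\Omega(n)$ and
$\Omega(n^2)$ squares, respectively. The harder task is to show that no other
use of features does better, and we begin with it.

\section{Short descriptions of structures}\label{sec:upper}

This section proves the upper bounds in (b) and (c) by describing every
structure approximately with few bits. We first define the dense part of a
structure. We then treat the coarse resolution, and finally the intermediate
one.

\subsection{Preliminary definitions}

\begin{definition}[Core]
Let $J\subseteq\T$ and let $D\ge1$ be an integer. While some edge lies in at
least one but fewer than $D$ of the remaining squares of $J$, delete those
squares. The set $C$ that remains is the \emph{$D$-core} of $J$.
\end{definition}

Each edge triggers at most one deletion step, so
\begin{equation}\label{eq:core}
|J\setminus C|\le(D-1)nN/2.
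\end{equation}

\begin{definition}[Graph of parallel edges]
Let $E(C)$ be the set of edges of the squares of $C$. The graph $\Gamma(C)$
has vertex set $E(C)$, and two edges are adjacent in it when they are
opposite in a square of $C$.
\end{definition}

The edges of a given direction form a copy of the $(n-1)$-cube. Hence
$\Gamma(C)$ is a subgraph of a disjoint union of cubes, and its minimum
degree is at least $D$. By (E3) it has at most $nN/2^{D+1}$ components.

Finally, call a feature set \emph{small} if it has at most $N/n^2$ elements.
There are at most $(3^n+1)^{N/n^2}=2^{o(N)}$ small feature sets.

\subsection{Coarse resolution}

At coarse resolution, all but a small set of features can be replaced by
complete assignments.

\begin{theorem}\label{T:coarse}
For every feature set $F$ there is a feature set $G$, consisting of a small
subset of $F$ and some complete assignments, such that
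\[
\I(G)\subseteq\I(F)\qquad\text{and}\qquad d(F,G)\le\tfrac32Nn\log n.
\]
\end{theorem}

\begin{proof}
Let $C$ be the $D$-core of $\I(F)$, with $D=\lceil3\log n\rceil$, and let $U$
be the set of vertices of its squares. Let $W$ be the space of functions
$h:U\to\mathbb R$ with $\Delta_sh=0$ for all $s\in C$.

For $h\in W$, the value $\partial_eh$ is constant on each component of
$\Gamma(C)$. The function $h$ is determined by these constants and by one
value on each component of the graph $(U,E(C))$. The latter graph has minimum
degree at least $D+1$, so (E3) gives
\begin{equation}\label{eq:dim}
\dim W\le(n+1)N/2^{D+1}\le N/n^2.
\end{equation}

The restrictions to $U$ of the features of $F$ lie in $W$. They are therefore
spanned by the restrictions of a small set $F_0\subseteq F$. Let $G$ consist
of $F_0$ and the complete assignments $x\notin U$. These assignments cover
exactly the squares not contained in $U$. On the squares contained in $U$,
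the sets $\I(F_0)$ and $\I(F)$ agree. Thus
\[
C\subseteq\I(G)=\{s\in\I(F)\mid s\subseteq U\},
\]
and Eq.~\eqref{eq:core} bounds the distance.
\end{proof}

There are at most $2^{N+o(N)}$ such sets $G$, which proves the upper bound in
Theorem~\ref{T:main}(c).

\subsection{Intermediate resolution}

Eq.~\eqref{eq:flats} selects $N$ linear constraints from about $n^2N$
candidates. We will show that, if a few errors are allowed, about $nN$
candidates are enough. Three lemmas are needed; they are proved in
Appendix~\ref{app:upper}.

The first says that a feature which covers few squares of a core acts on that
core like a function of polynomial support, however large its subcube is.

\begin{lemma}\label{L:local}
Let $C$ be the $\lceil15\log n\rceil$-core of $J\subseteq\T$. There is a
partition of $E(C)$ into $\kappa\le5N/n^{10}$ classes $[e]$, depending only
on $J$, with the following property.

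Suppose that each $f\in F$ covers at most $n^4$ squares of $J$. Then there is
a set $C_F\subseteq C$ with $|C\setminus C_F|\le2N$, and for each $f\in F$
there are a real function $m_f$ on the classes and a function
$u_f:\X\to\mathbb R$ with support of size at most $n^{18}$, such that in
every square of $C_F$ opposite edges belong to the same class, and every edge
$e$ satisfies
\begin{equation}\label{eq:local}
\partial_ef=m_f([e])+\partial_eu_f\qquad(f\in F).
\end{equation}
\end{lemma}

The second describes the independencies shared by functions of small support.

\begin{lemma}\label{L:sparse}
Let $\lambda\ge1$, and let $u_1,\dots,u_r:\X\to\mathbb R$ have supports of
size at most $2^\lambda$. Call an edge $e$ \emph{silent} if
$\partial_eu_t=0$ for all $t$, and a square $s$ \emph{null} if
$\Delta_su_t=0$ for all $t$. There is a set $E^*$ of at most $\lambda N$
edges such that all but at most $\lambda(4\lambda+2)N$ null squares have a
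silent edge or at least two edges in $E^*$.
\end{lemma}

The third shows that squares with two edges in $E^*$ are mostly implied by
those through very few edges.

\begin{lemma}\label{L:sample}
Let $\lambda,L\ge1$ and $|E^*|\le\lambda N$. Let $S$ be a set of squares,
each with at least two edges in $E^*$. There is a set $Q$ of at most $4N/L$
edges such that, for all but at most $3\lambda^2L^2N$ squares $s\in S$,
\[
\Delta_s\in\operatorname{span}\{\Delta_{s'}\mid
s'\in S\text{ has an edge in }Q\}.
\]
\end{lemma}

\begin{theorem}\label{T:middle}
For every fixed $L\ge1$ there is a family of at most $n^{(1+4/L+o(1))N}$ sets
of squares such that every structure is within distance $O(L^2N\log^2n)$ of
one of them.
\end{theorem}

\begin{proof}
Given $F$, we build a description $(F_0,Q,\mathcal B)$ and decode it.
\begin{enumerate}
\item \emph{The features $F_0$.} Start with $F_0=\emptyset$. While some
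$f\in F$ covers more than $n^4$ squares of $\I(F_0)$, add it to $F_0$. At
most $|\T|/n^4$ features are added, so $F_0$ is small. Put
$J=\I(F_0)\supseteq\I(F)$ and apply Lemma~\ref{L:local}. The core $C$ and the
classes are determined by $F_0$. By Eq.~\eqref{eq:local},
\begin{equation}\label{eq:same}
\Delta_sf=\Delta_su_f\qquad(s\in C_F,\ f\in F).
\end{equation}

\item \emph{The edges $Q$.} Apply Lemma~\ref{L:sparse} to the functions
$u_f$, with $\lambda=18\log n$. Let $S$ be the set of squares of
$\I(F)\cap C_F$ with at least two edges in $E^*$. Take $Q$ from
Lemma~\ref{L:sample}.

\item \emph{The constraints $\mathcal B$.} Consider the space of pairs
$(h,m)$, where $h$ is a function on $\X$ and $m$ a function on the classes.
Its dimension is $N+\kappa$. On it we have the functionals
$\Delta_s(h,m)=\Delta_sh$ and
\[
\varphi_e(h,m)=\partial_eh-m([e])\qquad(e\in E(C)).
\]
The \emph{candidates} are all the $\varphi_e$, together with the $\Delta_s$
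for which $s\in J\setminus C$ or $s$ has an edge in $Q$. They are determined
by $(F_0,Q)$, and by Eq.~\eqref{eq:core} there are at most $8Nn\log n$ of
them. Call a candidate \emph{valid} if it vanishes on $(f,m_f)$ for every
$f\in F$. Let $\mathcal B$ be a maximal linearly independent set of valid
candidates, so that $|\mathcal B|\le N+\kappa$.

\item \emph{Decoding.} Put
$\widehat\I=\{s\mid\Delta_s\in\operatorname{span}\mathcal B\}$. Validity
gives $\widehat\I\subseteq\I(F)$. Conversely, let $s\in\I(F)$.
\begin{itemize}
\item If $s\notin C$, then $\Delta_s$ is a valid candidate, so
$s\in\widehat\I$.
\item If $s\in C_F$, then $s$ is null by Eq.~\eqref{eq:same}. If it has a
silent edge $e$, the opposite edge $e'$ is also silent. By
Eq.~\eqref{eq:local}, both $\varphi_e$ and $\varphi_{e'}$ are valid. Since
$[e]=[e']$, we have $\Delta_s=\pm(\varphi_{e'}-\varphi_e)$, so
$s\in\widehat\I$.
\item If $s\in S$ is not an exception in Lemma~\ref{L:sample}, then
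$\Delta_s$ is spanned by valid candidates, so $s\in\widehat\I$.
\end{itemize}
The remaining squares lie in $C\setminus C_F$ or are exceptions in
Lemmas~\ref{L:sparse} and~\ref{L:sample}. Therefore
\[
|\I(F)\setminus\widehat\I|\le
\bigl(2+\lambda(4\lambda+2)+3\lambda^2L^2\bigr)N=O(L^2N\log^2n).
\]

\item \emph{Counting.} The set $\widehat\I$ depends only on
$(F_0,Q,\mathcal B)$. By (E1), the number of these triples is at most
\[
2^{o(N)}\,(\eu nL/8)^{4N/L}\,(8\eu n\log n)^{N+\kappa}
=n^{(1+4/L+o(1))N}.\qedhere
\]
\end{enumerate}
\end{proof}

If $\rho/\log^2n\to\infty$, the error in Theorem~\ref{T:middle} is eventually
below $\rho N/2$, for every fixed $L$. Letting $L\to\infty$ proves the upper
bound in Theorem~\ref{T:main}(b).

\section{Families of distant structures}\label{sec:lower}

We would like to use features consisting of one configuration and a few of
its neighbors. Such a set is not a subcube, and the subcube it spans contains
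many unwanted vertices. We arrange for all of those to fall in one small
buffer set, and then obtain the three lower bounds from the same arrangement.

\subsection{Stars}

Fix $0<\eta<1/20$ and put
\[
\gamma=\eta^2/2,\qquad\theta=\eta\gamma/4,\qquad
k=\lceil2/(\eta\gamma)\rceil.
\]
In this section, implicit constants may depend on $\eta$. The next two lemmas
are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{L:layout}
There are $c=c(\eta)>0$ and disjoint sets $A,B,R,Z_1,Z_2\subseteq\X$, with
$|A|\ge(1-5\eta)N$, such that:
\begin{enumerate}
\item[(i)] for every $a\in A$, every direction $i$ and all
$U,U'\in\{R,Z_1,Z_2\}$, at least $\gamma n$ directions $j\ne i$ satisfy
$a^j\in U$ and $a^{ij}\in U'$;
\item[(ii)] for every $z\in\X$ and every set $W$ of at least $\theta n$
directions, at least $cn^k$ of the $k$-subsets $T\subseteq W$ satisfy
$z^S\in B$ for all $S\subseteq T$ with $|S|\ge2$.
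\end{enumerate}
\end{lemma}

The set $B$ is the buffer. The set $R$ is reserved: none of our features will
meet it.

\begin{definition}[Star]
A \emph{star} is a feature $\{z^S\mid S\subseteq T\}$ with $|T|=k$, whose
\emph{center} $z$ lies in $Z_1\cup Z_2$, whose \emph{leaves} $z^i$, $i\in T$,
lie in $A$, and whose other vertices lie in $B$. A \emph{system} is a set of
stars with distinct centers and disjoint sets of leaves.
\end{definition}

\begin{example}
If $k$ were $3$, the star with center $0\cdots0$ and $T=\{1,2,3\}$ would be
the feature $\langle X_4=0,\dots,X_n=0\rangle$. Its three vertices with a
single $1$ are the leaves. Its four vertices with two or three $1$s must lie
in $B$, where different stars may overlap freely.
\end{example}

A system is determined by the map sending each leaf to its center.

\begin{lemma}\label{L:systems}
Let $A'\subseteq A$ with $|A'|\ge N/2$, and let $Z\in\{Z_1,Z_2\}$. Suppose
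that each $a\in A'$ is given at least $\gamma n$ \emph{allowed} neighbors in
$Z$. Then there are at least $n^{|A'|-\eta N}2^{-O(N)}$ systems that have at
least $|A'|-\eta N$ leaves, all in $A'$, and in which the center of each leaf
is allowed for it.
\end{lemma}

\subsection{The three constructions}

Each bound below holds for every fixed $\eta$, and letting $\eta\to0$ gives
the corresponding lower bound in Theorem~\ref{T:main}. Every square that we
examine has exactly one vertex in $A$, so the contributions of different
vertices of $A$ to a distance can be added.

\paragraph{No centers: part (c).}
Regard each subset of $A$ as a set of complete assignments. By
Lemma~\ref{L:layout}(i), each $a\in A$ has at least $\gamma n$ neighbors in
$R$, and lies in at least $\gamma^2n^2/2$ squares whose other three vertices
are in $R$. These squares are covered exactly when $a$ is selected. Two
subsets at distance at most $\rho N$ therefore differ in at most
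$2\rho N/(\gamma^2n^2)$ elements. For $\rho=o(n^2)$ this is $o(N)$, and (E1)
gives
\begin{equation}\label{eq:lowc}
P_n(\rho)\ge2^{(1-5\eta-o(1))N}.
\end{equation}

\paragraph{One center: part (b).}
Apply Lemma~\ref{L:systems} to $A'=A$, allowing all neighbors in $Z_1$. We
obtain $n^{(1-6\eta)N}2^{-O(N)}$ \emph{first systems}, each with at least
$(1-6\eta)N$ leaves. Represent such a system by the word $(b(a))_{a\in A}$,
where $b(a)$ is the center of $a$, or a blank if $a$ is not a leaf. Let $F_b$
consist of the stars and the complete assignments $a$ with $b(a)$ blank.

Consider a square $\{a,a^i,a^j,a^{ij}\}$ with $a\in A$, $a^i\in Z_1$ and
$a^j,a^{ij}\in R$. If $b(a)=a^i$, the only feature that meets the square is
the star at $a^i$. It meets the square in an edge, so the square is not
covered. If $b(a)\ne a^i$, the feature containing $a$ meets the square in $a$
alone, and covers it.

By Lemma~\ref{L:layout}(i), each position at which two words differ thus
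contributes at least $\gamma n$ to the distance. For $\rho=o(n)$, (E2) gives
\begin{equation}\label{eq:lowb}
P_n(\rho)\ge
\frac{n^{(1-6\eta)N}2^{-O(N)}}{2^N(n+1)^{\rho N/(\gamma n)}}
=n^{(1-6\eta-o(1))N}.
\end{equation}

\paragraph{Two centers: part (a).}
Given a first system $b$, apply Lemma~\ref{L:systems} again, to its set of
leaves. For a leaf $a$ with $b(a)=a^i$, allow the neighbors $a^j\in Z_2$ with
$a^{ij}\in R$. This produces $n^{(2-13\eta)N}2^{-O(N)}$ pairs of systems. In
each pair, at least $(1-7\eta)N$ vertices are leaves of both systems.

The \emph{record} of a pair is the word that lists the two centers of each
such vertex, and has a blank at every other vertex of $A$. A record comes
from at most $(n+1)^{7\eta N}$ pairs, so there are at least
$n^{(2-20\eta)N}2^{-O(N)}$ records. For each record choose one pair. Take as
features its stars and the complete assignments at the blank positions.

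Consider a square $\{a,a^i,a^j,a^{ij}\}$ with $a\in A$, $a^i\in Z_1$,
$a^j\in Z_2$ and $a^{ij}\in R$. If the record at $a$ is $(a^i,a^j)$, exactly
two features meet the square, in the edges $\{a,a^i\}$ and $\{a,a^j\}$, so it
is not covered. Otherwise $a$ is itself a feature, or is a leaf of a star
whose center is outside the square. That feature meets the square in $a$
alone, and covers it.

The distance between two of these structures is therefore at least the
Hamming distance between their records. There are at most $n^2$ choices per
position, so for $\rho=o(1)$, (E2) gives
\begin{equation}\label{eq:lowa}
P_n(\rho)\ge n^{(2-20\eta-2\rho)N}2^{-O(N)}=n^{(2-20\eta-o(1))N}.
\end{equation}

\section{Summary of the proof and a consequence for sampling}
\label{sec:summary}

The six bounds collected in Table~\ref{tab:summary} prove
Theorem~\ref{T:main}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}\hline
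Part & Upper bound & Lower bound\\\hline
(a) & a basis of squares, Eq.~\eqref{eq:flats}
    & two centers, Eq.~\eqref{eq:lowa}\\
(b) & a basis among few candidates, Theorem~\ref{T:middle}
    & one center, Eq.~\eqref{eq:lowb}\\
(c) & complete assignments, Theorem~\ref{T:coarse}
    & no centers, Eq.~\eqref{eq:lowc}\\\hline
\end{tabular}
\caption{The steps of the proof of Theorem~\ref{T:main}.}
\label{tab:summary}
\end{table}

The bounds also describe what happens when structures are sampled uniformly.

\begin{corollary}\label{C:typical}
For every fixed $\varepsilon>0$, the proportion of structures with
$|\I(F)|\ge\varepsilon|\T|$ is at most $n^{-(\varepsilon-o(1))N}$.
\end{corollary}

\begin{proof}
Take such a structure, and use the notation of the proof of
Theorem~\ref{T:coarse}. By Eq.~\eqref{eq:core},
$|C|\ge\varepsilon|\T|/2$. Every vertex lies in $\binom n2$ squares, so
$|U|\ge\varepsilon N/2$. By Eq.~\eqref{eq:dim}, the functionals of
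$C\subseteq\I(G)$ have rank at least $|U|-N/n^2$. Hence $\I(F)$ is determined
by $G$ and at most $(1-\varepsilon/2+n^{-2})N$ further squares. By (E1) there
are at most $n^{(2-\varepsilon+o(1))N}$ possibilities. Divide by the total in
Theorem~\ref{T:main}(a).
\end{proof}

Two uniformly random structures therefore agree, with high probability, on
all but a vanishing fraction of the assertions. In this sense an unbiased
sample of structures is not a diverse one.

\section{Comparison between feature sets and positive distributions}
\label{sec:comparison}

Special values of the weights can create independencies that the features do
not encode. We now show that allowing them removes the staircase.

\begin{theorem}\label{T:all}
If $0\le\rho=o(n^2)$, then
$\log P_n^*(\rho)=(1+o(1))N\log\bigl(n^2/\max\{\rho,1\}\bigr)$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:flats} and monotonicity, we may assume $\rho\ge1$.

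\emph{Upper bound.} Haussler's theorem \cite{haussler} states that a family
of subsets of an $m$-set, with VC dimension at most $v$ and pairwise
distances at least $r$, $1\le r\le m$, has at most $\eu(v+1)(2\eu m/r)^v$
members. If the sets $\I(p)$ shatter a set of squares, then each of its
functionals can be nonzero while the others vanish. They are thus linearly
independent, and we may take $v=N$. This gives
$P_n^*(\rho)\le\eu(N+1)(\eu n^2/(4\rho))^N$.

\emph{Lower bound.} Use the sets of Lemma~\ref{L:layout}, and put
$M=\lfloor\eta\gamma^2n^2/(8\rho)\rfloor$, which tends to infinity. Each
$a\in A$ lies in at least $\gamma^2n^2/2$ squares with $a^i,a^j\in R$ and
$a^{ij}\in Z_1$. Label the vertices of $Z_1$ independently and uniformly from
$\{1,\dots,M\}$. Call a label \emph{rich} for $a$ if it appears at $a^{ij}$
in at least $2\rho/\eta$ of these squares.

The number of appearances is binomial, with mean at least $4\rho/\eta$. By
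Chebyshev's inequality, a label fails to be rich with probability at most
$\eta$. We may therefore fix a labeling for which a set $A'\subseteq A$ of at
least $(1-2\eta)|A|\ge(1-7\eta)N$ vertices have at least $M/2$ rich labels
each.

Choose a rich label $v_a$ for every $a\in A'$. Let $h$ equal the label on
$Z_1$, equal $-v_a$ at $a\in A'$, and vanish elsewhere. Let $p$ be
proportional to $2^h$. One of the above squares at $a\in A'$ belongs to
$\I(p)$ exactly when $a^{ij}$ has label $v_a$. So if two choices give
distance at most $\rho N$, they differ in at most $\eta N$ positions. By
(E2),
\[
P_n^*(\rho)\ge\frac{(M/2)^{(1-7\eta)N}}{2^NM^{\eta N}}
\ge4^{-N}M^{(1-8\eta)N}.
\]
Since $\log M=\log(n^2/\rho)-O(1)$ for fixed $\eta$, letting $\eta\to0$
finishes the proof.
\end{proof}

At $\rho=0$ the two spaces have the same entropy to first order. Even so, the
smaller one is far from dense in the larger.

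\begin{corollary}\label{C:far}
There is $\varepsilon>0$ such that, for all large $n$, some positive
distribution $p$ has $\I(p)$ at distance at least $\varepsilon|\T|$ from
$\I(F)$ for every feature set $F$.
\end{corollary}

\begin{proof}
Otherwise there is a function $\rho$, with $3n\log n\le\rho=o(n^2)$, such
that for infinitely many $n$ every $\I(p)$ is within $\rho N$ of some
$\I(F)$. For these $n$ the triangle inequality gives
$P_n^*(3\rho)\le P_n(\rho)$. This contradicts Theorems~\ref{T:main}(c)
and~\ref{T:all}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the metric of \cite{sb} resolves the structures of binary
log-linear models at three scales, which carry $2\log n$, $\log n$ and one
bit per cell. Within each range, asking for more accuracy requires
essentially no additional information. The upper bounds use only one property
of features, namely that there are $2^{O(n)}$ of them. They therefore apply
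to any fixed collection of that many real functions on $\X$.

Some questions remain. We have not determined the entropy inside the windows
$1\lesssim\rho\lesssim\log^2n$ and $n\lesssim\rho\lesssim n\log n$, or its
exact constant when $\rho$ is proportional to $n^2$. The results are
asymptotic, and the constants in our constructions are too large to be
informative for small domains. Finally, for variables with more than two
values, one assertion imposes several linear constraints, and we do not know
the corresponding entropies.

\appendix

\section{Lemmas for the intermediate resolution}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{L:local}]
We apply Auxiliary Lemma~\ref{A:cut} twice, first to a graph on the edges of
the cube and then to a graph on its vertices. Put $D=\lceil15\log n\rceil$.

\emph{The classes.} Apply Auxiliary Lemma~\ref{A:cut} to $\Gamma=\Gamma(C)$,
with $\ell=2n^4$ and $\tau=4\ell$, making all choices by a fixed rule. We
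obtain $q$ parts and a set $Y$ of at most $\ell(q-1)$ adjacencies between
parts.

Suppose $q>1$. By (E3), a part of size at most $2^{D-1}$ is left by at least
as many adjacencies as it has elements, hence by at least $4\ell$. Summed
over all parts, the number of leaving adjacencies is $2|Y|<2\ell q$. So more
than $q/2$ parts have size above $2^{D-1}$, which gives $q\le2nN/2^D$. Thus
$|Y|\le4N/n^{10}$, and this also holds when $q=1$.

Define the classes as the components of $\Gamma-Y$. They depend only on $J$,
and their number is
\[
\kappa\le nN/2^{D+1}+|Y|\le5N/n^{10}.
\]

\emph{Small support on edges.} Each square of $C$ gives two adjacencies of
$\Gamma$. For $f\in F$, the function $e\mapsto\partial_ef$ therefore changes
across at most $\ell$ adjacencies. By Auxiliary Lemma~\ref{A:cut},
\[
\partial_ef=m_f([e])+\delta_f(e)\qquad(e\in E(C)),
\]
where $\delta_f$ has support of size at most $\ell'=3\ell\tau=48n^8$.

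\emph{Removing the class terms.} Choose $F_1\subseteq F$ with
$|F_1|\le\kappa$ such that the vectors $m_g$, $g\in F_1$, span all the $m_f$.
Let $E_1$ be the union of the supports of $\delta_g$, $g\in F_1$. Then
$|E_1|\le\kappa\ell'\le240N/n^2$. For $f\in F$ write
$m_f=\sum_{g\in F_1}c_gm_g$, and put $h_f=f-\sum_{g\in F_1}c_gg$. For
$e\in E(C)\setminus E_1$,
\[
\partial_eh_f=\partial_ef-\sum_{g\in F_1}c_gm_g([e])=\delta_f(e).
\]

\emph{Small support on vertices.} Each $h_f$ thus changes across at most
$\ell'$ edges of the graph $(\X,E(C)\setminus E_1)$. Apply Auxiliary
Lemma~\ref{A:cut} to this graph, with parameters $\ell'$ and $n\ell'$. We
obtain a set $E_2$ of at most $N/n$ edges, and for each $f$ a function $u_f$
with support of size at most $3n(\ell')^2\le n^{18}$, such that
\[
\partial_eu_f=\partial_eh_f=\delta_f(e)\qquad
\bigl(e\in E(C)\setminus(E_1\cup E_2)\bigr).
\]

Let $C_F$ consist of the squares of $C$ that have no edge in $E_1\cup E_2$
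and give no adjacency in $Y$. They have the required properties, and
$|C\setminus C_F|\le n(|E_1|+|E_2|)+|Y|\le2N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sparse}]
Let $V_t$ be the set of vertices $x$ for which $t$ is the least index with
$u_t(x)\ne0$. These sets are disjoint and have size at most $2^\lambda$.
Apply Auxiliary Lemma~\ref{A:halving} to each nonempty $V_t$, obtaining sets
of directions $\Lambda_x$ with $|\Lambda_x|\le\lambda$. For vertices in no
$V_t$, put $\Lambda_x=\emptyset$. Define
\[
E^*=\bigl\{\{x,x^i\}\mid x\in\X,\ i\in\Lambda_x\bigr\}.
\]
Then $|E^*|\le\lambda N$, and every edge with both ends in the same $V_t$
belongs to $E^*$.

\emph{Every null square $s$ without silent edges has an edge in $E^*$.}
Some $u_t$ is not identically zero on $s$; take the least such $t$. Since
$\Delta_su_t=0$, the function $u_t$ is nonzero at two vertices $x,y$ of $s$,
and both lie in $V_t$. They differ in a direction that belongs to
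$\Lambda_x\cup\Lambda_y$. This is a direction of $s$, so it gives an edge of
$s$ in $E^*$.

\emph{Few of these squares have only one edge in $E^*$.}
Fix a non-silent edge $e=\{a,b\}\in E^*$, and let $t$ be the least index with
$\partial_eu_t\ne0$. Let $\{a,b,a^j,b^j\}$ be a null square whose only edge
in $E^*$ is $e$, and put $e'=\{a^j,b^j\}$. Since the square is null, $t$ is
also the least index with $\partial_{e'}u_t\ne0$.

The first function that is not identically zero on $e'$ is nonzero at only
one of its ends, because $e'\notin E^*$. It changes across $e'$, so it is
$u_t$. Hence $a^j\in V_t$ or $b^j\in V_t$.

Let $W$ be the set of directions $j$ of such squares with $a^j\in V_t$. For
$j\in W$ we have $j\notin\Lambda_{a^j}$, since $\{a,a^j\}\notin E^*$. For
distinct $j,j'\in W$, the vertices $a^j$ and $a^{j'}$ differ only in $j$ and
$j'$. Therefore $j'\in\Lambda_{a^j}$ or $j\in\Lambda_{a^{j'}}$. It follows
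that $\binom{|W|}2\le\lambda|W|$, so $|W|\le2\lambda+1$. The same bound holds
for $b$. Each $e\in E^*$ thus accounts for at most $4\lambda+2$ exceptional
squares.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sample}]
For a set $Q$ of edges, let $W(Q)$ be the span in the statement. Start with
$Q_0=\emptyset$, and add an edge whenever this increases $\dim W(Q_0)$ by at
least $L$. At the end $|Q_0|\le N/L$, and the squares of $S$ through any one
edge span fewer than $L$ dimensions modulo $W(Q_0)$.

Put each edge of $E^*$ in $Q_1$ independently with probability
$\pi=1/(\lambda L)$, and let $Q=Q_0\cup Q_1$. For each $s\in S$, fix in
advance two distinct edges $e(s),e'(s)\in E^*$ of $s$.

Fix $e$, and list the squares with $e(s)=e$. Call such a square
\emph{chosen} if $e'(s)\in Q_1$. The edges $e'(s)$ in the list are distinct,
so the squares are chosen independently. Call $s$ \emph{new} if $\Delta_s$ is
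not spanned by $W(Q_0)$ and the functionals of the earlier chosen squares of
the list. Whether $s$ is new is independent of whether it is chosen, and
fewer than $L$ squares are both new and chosen. The expected number of new
squares in the list is therefore at most $L/\pi$.

A square that is not new has $\Delta_s\in W(Q)$. Summing over $e\in E^*$, the
expected number of exceptions is at most $\lambda NL/\pi=\lambda^2L^2N$. The
expected size of $Q_1$ is at most $N/L$. By Markov's inequality, there is an
outcome in which neither quantity exceeds three times its bound.
\end{proof}

\section{Lemmas for the constructions}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{L:layout}]
Independently place each vertex in $B$, $R$, $Z_1$ or $Z_2$, with probability
$\eta$ each, and leave it unplaced otherwise. Let $A$ be the set of unplaced
vertices that satisfy (i).

For fixed $a,i,U,U'$, the count in (i) is binomial with parameters $n-1$ and
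$\eta^2$. By the Chernoff bound and a union bound over $i,U,U'$, a given
vertex fails (i) with probability $\eu^{-\Omega(n)}$. With probability
$1-o(1)$, only $o(N)$ vertices fail (i) and $(1-4\eta-o(1))N$ are unplaced,
so $|A|\ge(1-5\eta)N$.

For (ii), fix $z$ and $W$. The expected number of suitable sets $T$ is
$\binom{|W|}k\eta^{2^k-k-1}\ge2cn^k$, for some $c=c(\eta)>0$. This number
depends only on the placement of the vertices $z^S$ with $2\le|S|\le k$, and
changing one of them alters it by at most $n^{k-|S|}$. The squares of these
bounds add up to at most
\[
\sum_{t=2}^kn^tn^{2k-2t}\le kn^{2k-2}.
\]
By the bounded differences inequality \cite{mcdiarmid}, the number is below
$cn^k$ with probability at most $\exp(-2c^2n^2/k)$. There are at most $4^n$
pairs $(z,W)$, so (ii) also holds with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:systems}]
We choose $m=\lceil(|A'|-\eta N)/k\rceil$ stars in succession. Before each
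choice, at least $\eta N$ vertices of $A'$ are not yet leaves. They have at
least $\eta\gamma nN$ edges to allowed neighbors.

At most $N/k$ centers have been used, and they receive at most
$nN/k\le\eta\gamma nN/2$ of these edges. So at least $2\theta nN$ of the
edges go to unused vertices of $Z$. A vertex receives at most $n$ edges,
hence at least $\theta N$ unused vertices receive at least $\theta n$ each.
By Lemma~\ref{L:layout}(ii), there are at least $\theta cNn^k$ choices for
the next star.

Each system arises in at most $m!\le N^m$ orders. The number of systems is
therefore at least $(\theta cn^k)^m\ge n^{|A'|-\eta N}2^{-O(N)}$.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{auxlemma}\label{A:cut}
Let $H$ be a finite graph and let $\ell,\tau\ge1$. Its vertices can be
partitioned into $q$ parts, where either $q=1$ or all parts have size at
least $\tau$, so that the set $Y$ of edges between parts satisfies:
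\begin{enumerate}
\item[(i)] $|Y|\le\ell(q-1)$;
\item[(ii)] every real function on the vertices that changes across at most
$\ell$ edges is the sum of a function constant on each component of $H-Y$ and
a function with support of size at most $3\ell\tau$.
\end{enumerate}
\end{auxlemma}

\begin{proof}
Start with a single part. While possible, split a part into two sets of size
at least $\tau$ that are joined by at most $\ell$ edges. This gives (i).

Let $h$ be as in (ii), and let $V$ be a final part. We claim that $h$ is
constant on $V$ outside fewer than $3\tau$ vertices. We may assume
$|V|\ge3\tau$. Any union of level sets of $h$ in $V$ is joined to the rest of
$V$ by at most $\ell$ edges. So either it or its complement in $V$ has size
below $\tau$. If all level sets had size below $\tau$, some union of them
would have size in $[\tau,2\tau)$, a contradiction. Hence some level set has
size at least $\tau$, and its complement has size below $\tau$. This proves
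the claim.

Each component of $H-Y$ lies in one part, and $h$ is nonconstant on at most
$\ell$ components. On each of them, changing fewer than $3\tau$ values makes
$h$ constant.
\end{proof}

\begin{auxlemma}\label{A:halving}
For every nonempty $V\subseteq\X$ there are sets of directions $\Lambda_x$,
$x\in V$, of size at most $\log|V|$, such that any two distinct $x,y\in V$
differ in some direction of $\Lambda_x\cup\Lambda_y$.
\end{auxlemma}

\begin{proof}
If $|V|=1$, take the empty set. Otherwise split $V$ according to a coordinate
$i$ that is not constant on it, and apply induction to both sides. Then add
$i$ to $\Lambda_x$ for every $x$ on one side of size at most $|V|/2$.
\end{proof}

\end{document}
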